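# SHARP THRESHOLDS FOR ASYNCHRONOUS SUBGRADIENT OPTIMIZATION UNDER ZERO-SUM GAUSSIAN LINK NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip subgradient optimization is known to converge when the link noise has summable variances. We determine how far this condition can be relaxed for Gaussian noise that enters the two ends of a link with opposite signs and has a nonincreasing standard deviation $\sigma_k$. The node functions are convex with bounded subgradients, and their sum has a minimizer. In every finite dimension at least two, the nodes converge almost surely to a common minimizer on all such problems if and only if $\sigma_k=O(1/\log k)$. At this threshold, the series of disagreements on which the usual proofs rest diverges. For vanishing noise beyond the threshold, we construct a problem on which the network average oscillates forever. The exact condition becomes $\sum_k\sigma_k^2/k<\infty$ when the objective has a Lipschitz gradient, and $\sigma_k^2\log k\to0$ in dimension one.

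***Index Terms*—** gossip, distributed optimization, subgradient, correlated noise, randomized smoothing

## 1. INTRODUCTION

Gossip algorithms [1] let a network compute without a coordinator. In the method of Ram, Nedić and Veeravalli [2], two neighbors average their values, and each takes a subgradient step whose size is the reciprocal of its update count. Soh, Quek and Tay [3] add a communication error $\mathbf B(k)\mathbf m(k)$ to this method. They state that the nodes still converge to a common minimizer if

$$\sum_k\lambda_1\{\mathbb E[\mathbf B(k)^T\mathbf B(k)]\}\,\mathbb E\|\mathbf m(k)\|^2<\infty,\tag{1}$$

where $\lambda_1$ is the largest eigenvalue. Other work handles stronger noise by changing the algorithm to use vanishing averaging weights [4–6]. We keep the algorithm and ask how much noise it tolerates.

Condition (1) measures the size of $\mathbf B(k)$ and ignores its direction. For noise that moves the network average, square summability cannot be dropped in general. The remaining case is *zero-sum* noise. It arises when two nodes publish perturbed values and move by opposite halves of the published difference, as in average-preserving quantized gossip [7]. Pairwise-cancelling Gaussian noise is also used for privacy [8].

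Zero-sum noise of size $\sigma_k$ displaces the points at which subgradients are evaluated. It thus acts like randomized smoothing [9, 10], and the dynamics resemble gradient descent on a vanishing approximation of the objective [11]. For step sizes $\alpha_k$, the best general condition we know for convergence of the iterates is $\sum_k\alpha_k\sigma_k<\infty$. It comes from approximate subgradient methods [12] and is also used for gradient-free methods [13]. Here it reads $\sum_k\sigma_k/k<\infty$. We show that this is not the true boundary, and we find the boundary.

For zero-sum Gaussian noise with nonincreasing $\sigma_k$, and for Lipschitz convex problems that have a minimizer, we prove the following.

(a) In dimension $N\ge2$, the algorithm converges on every problem if and only if $\sigma_k\log k$ is bounded. Sufficiency follows from a stability inequality that does not sum the errors $\alpha_k\sigma_k$. Necessity follows from an explicit example.

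(b) For objectives with a Lipschitz gradient and $N\ge2$, the exact condition is $\sum_k\sigma_k^2/k<\infty$. For scalar problems, and for a class that includes Lasso problems with strictly convex Lipschitz losses, it is $\sigma_k^2\log k\to0$.

(c) For randomized smoothing on one machine, with $N\ge2$, radii $\sigma_k\downarrow0$ and square-summable but nonsummable steps, the exact condition is that $\sigma_k\sum_{j\le k}\alpha_j$ be bounded.

Section 2 describes the model. Section 3 states the theorems and proves convergence at the threshold. Section 4 constructs the examples and treats the special classes. Section 5 concludes.

## 2. SYSTEM MODEL AND NOTATION

The network is a connected graph on $n\ge2$ nodes. Node $i$ holds a function $f_i:\mathbb R^N\to\mathbb R$. The goal is to minimize $f=\sum_if_i$, whose set of minimizers is $X^*$.

At step $k$, a uniformly chosen node $s(k)$ contacts a uniformly chosen neighbor $r(k)$. Let $1_i(k)$ indicate that $i$ is one of these two nodes. Put $\gamma_i=\mathbb E1_i(k)>0$ and $\Gamma_i(k)=\sum_{j\le k}1_i(j)$.

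The state is $\mathbf x(k)\in(\mathbb R^N)^n$, with $\mathbf x(0)$ deterministic, and $y(k)$ is the average of its $n$ entries. Matrices of order $n$ act separately on each of the $N$ coordinates. With $\mathbf e_i$ the $i$th unit vector, the averaging matrix is the orthogonal projection

$$\mathbf W(k)=I-\tfrac12(\mathbf e_{s(k)}-\mathbf e_{r(k)})(\mathbf e_{s(k)}-\mathbf e_{r(k)})^T.$$

The algorithm of [3], with its noise written in two parts, is

$$\begin{aligned}
\chi(k)&=\mathbf W(k)\mathbf x(k-1)+\sigma_k(\mathbf e_{s(k)}-\mathbf e_{r(k)})\,\mathbf m(k)+\xi(k),\\
\mathbf x(k)&=\chi(k)+\mathbf p(k),\qquad
\mathbf p_i(k)=-1_i(k)\,\frac{\nabla f_i(\chi_i(k))+\epsilon_i(k)}{\Gamma_i(k-1)+1}.
\end{aligned}\tag{2}$$

Here $\nabla f_i$ is a measurable choice of gradient or subgradient, and $\epsilon_i(k)$ is its error. The first noise term adds $\sigma_k\mathbf m(k)\in\mathbb R^N$ at node $s(k)$ and subtracts it at node $r(k)$. For this term, (1) means $\sum_k\sigma_k^2<\infty$. The second term allows additional noise of the square-summable kind.

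Let $H=\{\mathbf x:\sum_i\mathbf x_i=0\}$. By connectivity, there is $\lambda\in(0,1)$ such that

$$\mathbb E\|\mathbf W(k)\mathbf x\|^2\le\lambda^2\|\mathbf x\|^2\qquad(\mathbf x\in H).\tag{3}$$

We write $\mathcal F_k$ for the history through step $k$, and $c$ for constants that do not depend on time indices.

### 2.1. Assumptions

The following assumptions are in force for all statements about (2).

**Assumption 1** *There is $C$ such that $\|\nabla f_i(x)\|\le C$ for all $i$ and $x$.*

**Assumption 2** *Given $\mathcal F_{k-1}$ and the pair $(s(k),r(k))$, each $\epsilon_i(k)$ has mean zero and second moment at most $\nu^2$.*

**Assumption 3**

(a) *The vector $\mathbf m(k)$ is standard Gaussian. It, the pair $(s(k),r(k))$ and $\mathcal F_{k-1}$ are mutually independent.*

(b) *The numbers $\sigma_k>0$ are deterministic and nonincreasing.*

(c) *$\mathbb E[\xi(k)\mid\mathcal F_{k-1}]=0$ and $\sum_k\mathbb E\|\xi(k)\|^2<\infty$.*

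The summability in (c) cannot be removed. Take $f_i=0$ and $\epsilon_i=0$, and let $\xi(k)$ add the same independent $\mathcal N(0,\tau_k^2I)$ vector at both active nodes. Then $y(k)$ is a Gaussian random walk, which converges only if $\sum_k\tau_k^2<\infty$.

## 3. CONVERGENCE RESULTS

We begin with agreement, for which convexity is not needed.

**Theorem 1** (a) *The event $\|\mathbf x(k)-y(k)\mathbf 1\|\to0$ has probability 1 if $\sigma_k^2\log k\to0$, and probability 0 otherwise.*

(b) *The event $\sum_k\|\mathbf x(k)-y(k)\mathbf 1\|/k<\infty$ has probability 1 if $\sum_k\sigma_k/k<\infty$, and probability 0 otherwise.*

Call a problem *admissible* if the $f_i$ are convex, Assumption 1 holds and $X^*\ne\emptyset$. The algorithm *solves* the problem if, with probability 1, all nodes converge to the same point of $X^*$. Our main result is the following.

**Theorem 2** *Let $N\ge2$. The algorithm solves every admissible problem if and only if*

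$$\sup_k\ \sigma_k\log k<\infty.\tag{4}$$

*If $\sigma_k\to0$ and (4) fails, there is an admissible problem, with identical node functions and with $X^*$ a segment, for which $y(k)$ almost surely has no limit.*

For $\sigma_k=1/\log(k+1)$, the series in Theorem 1(b) diverges, and yet every problem is solved. For $\sigma_k=(\log(k+1))^{-a}$ with $1/2<a<1$, the nodes reach agreement, but their common value can oscillate forever.

Smaller classes of problems have different thresholds.

**Theorem 3** *Let $N\ge2$. The algorithm solves every admissible problem in which $f$ has a Lipschitz gradient if and only if $\sum_k\sigma_k^2/k<\infty$.*

**Theorem 4** *Consider an admissible problem for which either*

(a) *$N=1$, or*

(b) *$X^*$ is bounded and $f(x)=\varphi(\mathbf Ax)+h(x)$, where $\varphi$ is finite and strictly convex and $h$ is a maximum of finitely many affine functions.*

*The algorithm solves this problem if and only if $\sigma_k^2\log k\to0$.*

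### 3.1. The disagreement

Adjoin to $\mathcal F_0$ an independent vector $D(0)$ with law $\mathcal N(0,2I)$ on $H$, and define

$$D(k)=\mathbf W(k)D(k-1)+(\mathbf e_{s(k)}-\mathbf e_{r(k)})\mathbf m(k).$$

Given the pair, the last term has covariance $2(I-\mathbf W(k))$. For $j<k$, let $\Pi$ be the restriction of $\mathbf W(k)\cdots\mathbf W(j+1)$ to $H$. By induction, given $\mathcal F_j$ and the pairs at times $j+1,\dots,k$,

$$D(k)\sim\mathcal N\big(\Pi D(j),\,2(I-\Pi\Pi^T)\big)\quad\text{on }H.\tag{5}$$

Taking $j=0$ shows that every $D(k)$ has law $\mathcal N(0,2I)$ on $H$.

*Proof of Theorem 1.* Put $J=\Gamma_i(k-1)+1$. The binomial law gives

$$\mathbb EJ^{-2}\le2\,\mathbb E\frac1{J(J+1)}\le\frac2{(\gamma_ik)^2},\qquad \mathbb E(J-\gamma_ik)^2\le ck.$$

These bounds and the Cauchy–Schwarz inequality yield

$$\mathbb E\|\mathbf p(k)\|^2\le ck^{-2},\qquad\mathbb E\big|J^{-1}-(\gamma_ik)^{-1}\big|\le ck^{-3/2}.\tag{6}$$

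Let $R(k)=\mathbf x(k)-y(k)\mathbf 1-\sigma_kD(k)$, where $\sigma_0=\sigma_1$. With $P_H$ the projection onto $H$,

$$R(k)=\mathbf W(k)R(k-1)+(\sigma_{k-1}-\sigma_k)\mathbf W(k)D(k-1)+P_H(\xi(k)+\mathbf p(k)).$$

The $L^2$ norms of the last two terms are square summable. By (3), the first term has $L^2$ norm at most $\lambda\|R(k-1)\|_{L^2}$. Hence

$$\sum_k\mathbb E\|R(k)\|^2<\infty.\tag{7}$$

Almost surely, then, $R(k)\to0$ and $\sum_k\|R(k)\|/k<\infty$. It remains to study $\sigma_kD(k)$.

The positive assertion in (a) follows from Gaussian tails and the Borel–Cantelli lemma. The one in (b) follows by taking expectations.

For the converses, $D_{s(k)}(k)-D_{r(k)}(k)=2\mathbf m(k)$ gives $\|D(k)\|\ge\|\mathbf m(k)\|$. Almost surely, $\max_{k/2<j\le k}\|\mathbf m(j)\|\ge\sqrt{\log k}$ for all large $k$. Since $\sigma_k$ is nonincreasing, this proves (a). If $\sum_k\sigma_k/k=\infty$, the bounded independent variables $(\sigma_k/k)1\{\|\mathbf m(k)\|\ge1\}$ have a divergent sum of means. Their sum is almost surely infinite, which proves (b). ∎

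### 3.2. Reduction to a deterministic recursion

The deterministic arguments use the following general setting.

- The function $f$ is convex and $L$-Lipschitz, with $\min f=0$.
- The random vector $Z$ is symmetric, has a density and has finite second moment.
- The steps $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
- The radii $\sigma_k>0$ are nonincreasing.

For the network, we take $\alpha_k=1/(nk)$ and $Z\sim\mathcal N(0,2(1-1/n)I)$, which is the law of each $D_i(k)$. Define

$$t_k=\sum_{j=1}^k\alpha_j,\qquad F(z,\sigma)=\mathbb Ef(z+\sigma Z).$$

The function $F$ is jointly convex in $(z,\sigma)$. It satisfies $f(z)\le F(z,\sigma)\le f(z)+L'\sigma$, where $L'=L\,\mathbb E\|Z\|$. For $\sigma>0$, its gradient in $z$ is $\nabla F(z,\sigma)=\mathbb E\nabla f(z+\sigma Z)$.

A *trajectory* is a solution of

$$z_{k+1}=z_k-\alpha_k\nabla F(z_k,\sigma_k),$$

started at any time and any point. By convexity, every $a\in\mathbb R^N$ satisfies

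$$\|z_{k+1}-a\|^2\le\|z_k-a\|^2+2\alpha_k\big(F(a,\sigma_k)-F(z_k,\sigma_k)\big)+L^2\alpha_k^2.\tag{8}$$

We record two standard consequences (compare [12]).

**Lemma 1** (a) *If $q\in X^*$ and $\sum_k\alpha_kF(q,\sigma_k)<\infty$, then $\|z_k-q\|$ converges and $\sum_k\alpha_kf(z_k)<\infty$. If this hypothesis holds for all $q\in X^*$, then $z_k$ converges to a point of $X^*$.*

(b) *If $X^*$ is bounded and $\sigma_k\to0$, then $d_k=\operatorname{dist}(z_k,X^*)\to0$. Moreover, for $\delta>0$, the bound $d_j\le1$ implies $d_k\le\delta$ for all $k\ge k(\delta,j)$. The index $k(\delta,j)\ge j$ depends on $f$ only through $L$ and a lower bound $\theta>0$ for $f$ on $\{\operatorname{dist}(\cdot,X^*)\ge\delta/2\}$.*

*Proof.* The first assertion of (a) follows from (8) with $a=q$. It yields a cluster point in $X^*$, and applying it to that point proves the second assertion.

For (b), let $a$ be the projection of $z_k$ onto $X^*$. Once $2L'\sigma_k+L^2\alpha_k\le\theta$ and $L\alpha_k\le\delta/2$, we have

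$$d_k\ge\delta/2\ \Rightarrow\ d_{k+1}^2\le d_k^2-\theta\alpha_k,\qquad d_k<\delta/2\ \Rightarrow\ d_{k+1}\le\delta.$$

Before then, $d_{k+1}\le d_k+L\alpha_k$. Both assertions follow from $\sum\alpha_k=\infty$. ∎

The next lemma connects the network to trajectories. Its proof uses the usual corrector for Markovian noise [14].

**Lemma 2** *For an admissible problem, let $(z_k)$ be the trajectory started at $z_{K+1}=y(K)$. Then $\sup_{k\ge K}\|y(k)-z_{k+1}\|\to0$ in probability as $K\to\infty$.*

*Proof.* Put $\Delta_k=y(k)-z_{k+1}$, and define the bounded vectors

$$G_k=\sum_i\frac{1_i(k)}{\gamma_i}\nabla f_i(\chi_i(k)),\qquad
\hat G_k=\sum_i\frac{1_i(k)}{\gamma_i}\nabla f_i(z_k+\sigma_kD_i(k)).$$

Averaging (2) gives

$$y(k)=y(k-1)-\alpha_kG_k+M_k+S_k.$$

Here $M_k$ collects the terms in $\xi$ and $\epsilon$. It is a martingale difference with $\sum\mathbb E\|M_k\|^2<\infty$. The term $S_k$ is the error from replacing $\Gamma_i(k-1)+1$ by $\gamma_ik$. The binomial estimates above give $\mathbb E\|S_k\|\le ck^{-3/2}$ and $\mathbb E\|S_k\|^2\le ck^{-2}$.

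We also have $\chi(k)=y(k-1)\mathbf 1+\sigma_kD(k)+R'(k)$, where

$$R'(k)=\mathbf W(k)\big[R(k-1)+(\sigma_{k-1}-\sigma_k)D(k-1)\big]+\xi(k).$$

By (7), $\sum\mathbb E\|R'(k)\|^2<\infty$. Monotonicity of subgradients gives

$$\langle G_k-\hat G_k,\Delta_{k-1}\rangle\ge-c\|R'(k)\|.\tag{9}$$

Let $E_k=\hat G_k-\nabla F(z_k,\sigma_k)$. The total variation distance between the law (5) and $\mathcal N(0,2I)$ is at most $c\|\Pi\|(1+\|D(j)\|)$. This follows from Pinsker's inequality when $\|\Pi\|\le1/2$, and is trivial otherwise. Also, (3) gives $\mathbb E\|\Pi\|\le c\lambda^{k-j}$.

Each $z_k$ is $\mathcal F_K$-measurable. If the law (5) were replaced by $\mathcal N(0,2I)$, then $E_k$ would have mean zero after averaging over the pairs. Therefore

$$\|\mathbb E[E_k\mid\mathcal F_j]\|\le c(1+\|D(j)\|)\lambda^{k-j}\qquad(K\le j<k).$$

Thus $T_j=\sum_{k>j}\alpha_k\mathbb E[E_k\mid\mathcal F_j]$ satisfies $\mathbb E\|T_j\|^2\le cj^{-2}$. The variable $M_k'=\alpha_kE_k+T_k-T_{k-1}$ is a martingale difference with $\mathbb E\|M_k'\|^2\le ck^{-2}$. For $V_k=\Delta_k-T_k$, we obtain

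$$V_k=V_{k-1}-\alpha_k(G_k-\hat G_k)+M_k-M_k'+S_k.$$

Fix $\delta\in(0,1]$, and let $\tau$ be the first $k\ge K$ with $\|V_k\|>\delta$. Expanding the square and using (9),

$$\begin{aligned}
\mathbb E\big[(\|V_k\|^2-\|V_{k-1}\|^2)1\{\tau\ge k\}\big]
\le{}&c\alpha_k\mathbb E(\|R'(k)\|+\|T_{k-1}\|)\\
&+2\,\mathbb E\|S_k\|+\mathbb E\|V_k-V_{k-1}\|^2.
\end{aligned}$$

The right side is bounded by a summable sequence $c_k$ that does not depend on $K$. Hence

$$\delta^2\,\mathbb P(\tau<\infty)\le\mathbb E\|T_K\|^2+\sum_{k>K}c_k\longrightarrow0.$$

Finally, $\mathbb E\sup_{k\ge K}\|T_k\|^2\le c\sum_{k\ge K}k^{-2}\to0$. ∎

The convergence in Lemma 2 is almost sure along a subsequence of $K$. So if every trajectory converges to a point of $X^*$, then almost surely $y(k)$ is Cauchy and its limit lies in $X^*$. Likewise, if the first coordinate of every trajectory has upper limit at least $1/2$ and lower limit at most $-1/2$, the same holds almost surely for $y(k)$.

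### 3.3. Convergence at the threshold

Using a fixed minimizer in (8) costs up to $2L'\alpha_k\sigma_k$ per step, and these costs need not be summable. We use a moving comparison point instead. By joint convexity, shrinking a point toward a minimizer in proportion to $\sigma$ does not increase $F/\sigma$. Convexity in a smoothing parameter has been used before, for rates of function values, in [15].

**Proposition 1** *Suppose $Q=\sup_k\sigma_kt_k<\infty$. For a trajectory, put $\mu_k=F(z_k,\sigma_k)/\sigma_k\ge0$. For every $q\in X^*$ and every time $j$ of the trajectory,*

$$\sup_{k\ge j}\|z_k-q\|^2\le16\|z_j-q\|^2+16Q\Big(\mu_j-\inf_{k\ge j}\mu_k\Big)+2L^2\sum_{k\ge j}\alpha_k^2.\tag{10}$$

*Moreover, every trajectory converges to a point of $X^*$.*

*Proof.* Translate so that $q=0$. For $k\ge j$, we construct points $a_k$ and numbers $\bar\mu_k,\rho_k,b_k$ such that

$$F(a_k,\sigma_k)\le\sigma_k\bar\mu_k,\qquad\|z_k-a_k\|\le\rho_k,\qquad\|a_k\|\le b_k.\tag{11}$$

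Then $\ell_k=\rho_k+b_k$ bounds $\|z_k\|$. Start with

$$a_j=z_j,\qquad\bar\mu_j=\mu_j,\qquad\rho_j=3\|z_j\|,\qquad b_j=\|z_j\|.$$

*Step 1: move the comparison point toward the iterate.* Let $\beta=\alpha_k\sigma_k/(4Q)$ if $\mu_k<\bar\mu_k$, and let $\beta=0$ otherwise. Note that $\beta\le1/4$. Set

$$\begin{aligned}
a'&=a_k+\beta(z_k-a_k),&\bar\mu_{k+1}&=\bar\mu_k+\beta(\mu_k-\bar\mu_k),\\
\rho'&=(1-\beta)\rho_k,&b'&=b_k+\beta\rho_k.
\end{aligned}$$

Then $F(a',\sigma_k)\le\sigma_k\bar\mu_{k+1}$, $\|z_k-a'\|\le\rho'$, $\|a'\|\le b'$ and $\rho'+b'=\ell_k$.

*Step 2: take the gradient step.* For either value of $\beta$,

$$2\alpha_k\sigma_k(\bar\mu_{k+1}-\mu_k)\le8Q(\bar\mu_k-\bar\mu_{k+1}).$$

Thus (8) gives $\|z_{k+1}-a'\|^2\le\rho'^2+\eta_k$, where

$$\eta_k=8Q(\bar\mu_k-\bar\mu_{k+1})+L^2\alpha_k^2\ge0.$$

*Step 3: shrink toward the minimizer.* With $\omega=\sigma_{k+1}/\sigma_k\in(0,1]$, set

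$$a_{k+1}=\omega a',\qquad b_{k+1}=\omega b',\qquad\rho_{k+1}=\sqrt{\rho'^2+\eta_k}+(1-\omega)b'.$$

Joint convexity and $F(0,0)=0$ give $F(a_{k+1},\sigma_{k+1})\le\omega F(a',\sigma_k)$. Together with the triangle inequality, this establishes (11) at time $k+1$.

*Step 4: bound $\ell_k$.* We have $\ell_{k+1}=\sqrt{\rho'^2+\eta_k}+b'\ge\ell_k$, and

$$\frac{b_{k+1}}{\sigma_{k+1}}=\frac{b'}{\sigma_k}\le\frac{b_k}{\sigma_k}+\frac{\alpha_k\ell_k}{4Q}.$$

Summing from time $j$ and using $b_j=\ell_j/4$, we get

$$b'\le b_j+\frac{\sigma_kt_k}{4Q}\,\ell_k\le\frac{\ell_k}2.$$

So $b'\le\rho'$, and consequently

$$\ell_{k+1}^2=\ell_k^2+\eta_k+2b'\big(\sqrt{\rho'^2+\eta_k}-\rho'\big)\le\ell_k^2+2\eta_k.$$

Each $\bar\mu_k$ is a convex combination of the $\mu_i$ with $i\ge j$. Summing the last inequality therefore proves (10). In particular, the trajectory is bounded.

*Step 5: convergence.* If $\sum\alpha_k\sigma_k<\infty$, apply Lemma 1(a). Otherwise, (8) with $a\in X^*$ shows that the partial sums of $\sum\alpha_k\sigma_k(\mu_k-L')$ are bounded above. Hence $\mu_\infty=\liminf\mu_k$ is finite.

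Choose a subsequence of times $j$ along which $\mu_j\to\mu_\infty$ and $z_j$ converges, say to $q$. Since $\sigma_j\le Q/t_j\to0$, we have $f(z_j)\le\sigma_j\mu_j\to0$, so $q\in X^*$. For this $q$, all three terms on the right of (10) tend to zero along the subsequence. Thus $z_k\to q$. ∎

*Sufficiency in Theorem 2.* For the network, $t_k\sim(\log k)/n$, so (4) gives $Q<\infty$. By Proposition 1 and Lemma 2, $y(k)$ converges almost surely to a minimizer. Condition (4) also implies $\sigma_k^2\log k\to0$, so every node has the same limit by Theorem 1. ∎

*Sufficiency in Theorem 3.* A Lipschitz gradient gives $F(q,\sigma)\le c\sigma^2$ for $q\in X^*$, so Lemmas 1(a) and 2 apply. Summing $\sigma_j^2/j$ over $\sqrt k\le j\le k$ and using monotonicity shows that $\sigma_k^2\log k\to0$. Theorem 1 completes the proof. ∎

## 4. EXAMPLES

If $\sigma_k\not\to0$, agreement fails by Theorem 1. For necessity, we may therefore assume $\sigma_k\to0$.

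We work in the general setting of Section 3.2 and write $x=(u,v)\in\mathbb R\times\mathbb R^{N-1}$. Both examples have $X^*=[-1,1]\times\{0\}$. We show that every trajectory $z_k=(u_k,v_k)$ satisfies

$$\limsup u_k\ge\tfrac12,\qquad\liminf u_k\le-\tfrac12.\tag{12}$$

Taking $f_i=f/n$ and applying Lemma 2 then completes the proofs of Theorems 2 and 3.

### 4.1. A nonsmooth problem

**Proposition 2** *If $N\ge2$, $\sigma_k\to0$ and $\sup_k\sigma_kt_k=\infty$, there is a convex 3-Lipschitz function $f$ for which every trajectory satisfies (12).*

*Proof.* Let $Z_2$ be the second coordinate of $Z$. After rescaling $Z$ and $\sigma_k$ by reciprocal constants, we may assume that $2\kappa:=\mathbb P(Z_2>8)>0$.

For $w$ a power of two, define

$$I(w)=\{k:w/2<\sigma_k\le w\},\qquad\Theta(w)=\sum_{k\in I(w)}\alpha_k.$$

Each $I(w)$ is a finite interval of indices. If $w\Theta(w)$ were bounded as $w\to0$, a geometric sum would give $t_k=O(1/\sigma_k)$. Hence $\limsup_{w\to0}w\Theta(w)=\infty$.

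Set $w_0=1$. Given $w_{j-1}$, put $\delta_j=w_{j-1}/8$ and choose a small power of two $w_j$ such that

$$w_j\le\frac{\kappa w_{j-1}}2,\qquad
\frac{4w_j^2\,\mathbb E\|Z\|^2}{\delta_j^2}\le\frac{\kappa2^{-j}w_j}2,\qquad
\kappa2^{-j}w_j\Theta(w_j)>2.\tag{13}$$

We also require $\min I(w_j)\ge k(\delta_j,j)$, the index of Lemma 1(b) for $L=3$ and $\theta=\delta_j/2$. Define

$$f(u,v)=(|u|-1)_++\|v\|+\sum_{j\ge1}2^{-j}\Big(\|v\|-w_j\big(2+(-1)^ju\big)\Big)_+.\tag{14}$$

This function is convex and 3-Lipschitz. It vanishes on $X^*$ and dominates $\operatorname{dist}(\cdot,X^*)$.

Fix a trajectory. By Lemma 1(b), for all large $j$ we have $d_j\le1$, and hence $d_k\le\delta_j$ throughout $I(w_j)$. Take such an even $j$, and take $k\in I(w_j)$ with $u_k\le1/2$. Write

$$(u',v')=z_k+\sigma_kZ,\qquad B=\{\sigma_k\|Z\|>\delta_j\}.$$

Outside $B$, we have $-5/4\le u'\le5/8$ and $\|v'\|\le w_{j-1}/4$. Almost surely on that event, the terms of (14) contribute to $-\partial_uf(u',v')$ as follows.

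- The first two terms contribute a nonnegative amount.
- The summands with index less than $j$ contribute zero.
- Summand $j$ contributes a nonnegative amount, equal to $2^{-j}w_j$ when $\|v'\|>4w_j$.
- The later summands contribute at least $-2^{-j}w_{j+1}$ in total.

Since $\sigma_k>w_j/2$ and $Z$ is symmetric, $\mathbb P(\|v'\|>4w_j)\ge2\kappa$. Chebyshev's inequality and (13) now give

$$-\partial_uF(z_k,\sigma_k)\ge2\kappa\,2^{-j}w_j-2^{-j}w_{j+1}-4\,\mathbb P(B)\ge\kappa2^{-j}w_j.$$

At the start of $I(w_j)$, the first coordinate is at least $-9/8$. If it stayed at most $1/2$ throughout $I(w_j)$, it would gain more than 2 by (13). It therefore exceeds $1/2$ during that interval or just after it. For odd $j$, the same argument with $-u$ gives a value below $-1/2$. ∎

Propositions 1 and 2 also give the threshold for smoothing methods on one machine.

**Corollary 1** *In the setting of Section 3.2, let $N\ge2$ and $\sigma_k\downarrow0$. Let $X_{k+1}=X_k-\alpha_kg_k$, where, given the past, $g_k$ has mean $\nabla F(X_k,\sigma_k)$ and uniformly bounded second moment. Then $X_k$ converges almost surely to a minimizer, for every Lipschitz convex $f$ that has one, if and only if $\sup_k\sigma_kt_k<\infty$.*

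*Proof.* Start a trajectory at $z_K=X_K$. Since $\nabla F(\cdot,\sigma_k)$ is monotone, the conditional expected increase of $\|X_k-z_k\|^2$ is at most $c\alpha_k^2$. The stopping argument in Lemma 2 gives $\sup_{k\ge K}\|X_k-z_k\|\to0$ in probability. Now apply Propositions 1 and 2. ∎

This covers $g_k=\nabla f(X_k+\sigma_kZ_k)$ with independent copies $Z_k$ of $Z$, and the Gaussian two-point estimator of [10]. For $\alpha_k=k^{-a}$ with $1/2<a<1$ and $\sigma_k=k^{-b}$ with $b>0$, the exact condition is $a+b\ge1$. The summability condition covers only $a+b>1$.

### 4.2. A smooth problem

**Proposition 3** *If $N\ge2$, $\sigma_k\to0$ and $\sum_k\alpha_k\sigma_k^2=\infty$, there is a convex 3-Lipschitz function $f$ with 1-Lipschitz gradient for which every trajectory satisfies (12).*

*Proof.* We will choose $w_1=1$ and $0<w_{j+1}\le w_j/2$. Put $\varepsilon(w)=(-1)^j$ on $(w_{j+1},w_j]$, and define

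$$g(u,v)=(|u|-1)_++\int_0^1\Big(\|v\|-w\big(2+\varepsilon(w)u\big)\Big)_+dw.$$

Let $f(x)=\min_{\hat x}\{g(\hat x)+\frac12\|x-\hat x\|^2\}$ be the Moreau envelope of $g$. It has the stated regularity, and its set of minimizers is $X^*$. The minimizing point $\hat x$ satisfies $\nabla f(x)=x-\hat x\in\partial g(\hat x)$. Both $\|x-\hat x\|$ and $\operatorname{dist}(\hat x,X^*)$ are at most $\operatorname{dist}(x,X^*)$.

Replacing $\varepsilon(w)u$ by $|u|$ gives a continuous coercive minorant of $g$ that vanishes only on $X^*$. So the indices $k(\delta,j)$ of Lemma 1(b) can be chosen independently of the $w_j$.

Let $j$ be even and $\delta_j=w_j/8$. Suppose $d_k\le\delta_j$ and $u_k\le1/2$. Define $x=(u',v')$ and $B$ as in Section 4.1, and write $\hat x=(\hat u,\hat v)$. Outside $B$,

$$-5/4\le\hat u\le7/8,\qquad\|\hat v\|\le w_j/4.$$

The set $\Omega$ of those $w\in(0,1)$ for which the integrand is positive at $\hat x$ therefore satisfies

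$$(0,\|\hat v\|/4)\subseteq\Omega\subseteq(0,2\|\hat v\|)\subseteq(0,w_j).$$

The $v$-component of $x-\hat x\in\partial g(\hat x)$ gives $\|v'-\hat v\|\le2\|\hat v\|$, so $\|\hat v\|\ge\|v'\|/3$. The $u$-component gives

$$-\partial_uf(x)\ge\int_\Omega\varepsilon(w)\,w\,dw\ge\frac{\|\hat v\|^2}{32}-w_{j+1}^2\ge\frac{\|v'\|^2}{288}-w_{j+1}^2.$$

By symmetry, $\mathbb E[\|v'\|^21_{B^c}]\ge\sigma_k^2\,\mathbb E[Z_2^21_{B^c}]$. For fixed $\delta_j$, the finite second moment gives $\mathbb P(B)=o(\sigma_k^2)$. With $\kappa'=\mathbb EZ_2^2/300$, it follows that

$$-\partial_uF(z_k,\sigma_k)\ge\kappa'\sigma_k^2-w_{j+1}^2$$

beyond an index that does not depend on $w_{j+1},w_{j+2},\dots$. For odd $j$, the same estimate holds with $u$ replaced by $-u$.

Given $w_j$, choose a finite interval $I_j$ beyond this index and beyond $k(\delta_j,j)$, with $\kappa'\sum_{I_j}\alpha_k\sigma_k^2>3$. Then choose $w_{j+1}$ so that $w_{j+1}^2\sum_{I_j}\alpha_k<1$. As in Proposition 2, for all large $j$ the quantity $(-1)^ju_k$ exceeds $1/2$ during $I_j$ or just after it. ∎

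### 4.3. Scalar and Lasso-type problems

Theorem 4(b) covers distributed Lasso problems

$$f_i(x)=\varphi_i(\mathbf A_ix-\mathbf b_i)+\mu\|x\|_1,\qquad\mu>0,$$

in which each loss $\varphi_i$ is either the $\ell_1$ norm or is nonnegative, strictly convex and Lipschitz. The squared loss used in [3] violates Assumption 1 and is not covered.

*Proof of Theorem 4.* Necessity follows from Theorem 1. Suppose $\sigma_k^2\log k\to0$. By Theorem 1 and Lemma 2, it suffices to show that every trajectory converges to a point of $X^*$. For each $\delta>0$, Gaussian tails give

$$\sum_k\mathbb P(\sigma_k\|Z\|>\delta)<\infty,\qquad\sum_k\mathbb E(\sigma_k\|Z\|-\delta)_+<\infty.\tag{15}$$

(a) If $X^*$ is a single point, use Lemma 1(b). Otherwise, (15) shows that every interior point $q$ of $X^*$ satisfies the hypothesis of Lemma 1(a). The distances from $z_k$ to two such points converge, so $z_k$ converges. Its limit lies in $X^*$ because $\sum\alpha_kf(z_k)<\infty$.

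(b) By Lemma 1(b), the trajectory is bounded and its cluster points lie in $X^*$. Choose a cluster point $q$ at which the number of active affine pieces of $h$ is smallest. Let $V$ be the span of the gradients of these pieces and the rows of $\mathbf A$. Choose $\delta>0$ so that no other piece is active within distance $2\delta$ of $q$. On that ball, all subgradients of $f$ lie in $V$.

Let $x$ be any cluster point in the ball. By minimality, it has the same active pieces as $q$. Strict convexity gives $\mathbf Ax=\mathbf Aq$, and hence $h(x)=h(q)$. Therefore $x-q\perp V$.

Suppose $z_k\not\to q$, and decrease $\delta$ so that $\|z_k-q\|>\delta$ infinitely often. Take times $j$ with $z_j\to q$, and let $j'$ be the first later time at which the distance from $q$ exceeds $\delta$. Along a subsequence, $z_{j'}$ tends to a cluster point $x$ with $\|x-q\|=\delta$. The component of $z_{j'}-z_j$ orthogonal to $V$ has norm at most

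$$L\sum_{k\ge j}\alpha_k\,\mathbb P(\sigma_k\|Z\|>\delta),$$

which tends to zero by (15). Thus $x-q$ is a nonzero vector that lies in $V$ and is orthogonal to $V$, a contradiction. ∎

## 5. CONCLUSION

We found the exact noise tolerance of the gossip subgradient method under zero-sum Gaussian link noise of nonincreasing size. For Lipschitz convex problems in dimension at least two, square summability can be relaxed to $\sigma_k=O(1/\log k)$ and no further. The threshold lies beyond the usual summability condition on the disagreements. It also differs from the scalar threshold, so the sharp scalar result does not extend coordinate by coordinate. The proof of Proposition 1 uses monotonicity of $\sigma_k$ and a fixed noise shape. The exact condition without these two restrictions remains open.
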